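\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1.}}

\begin{document}

\begin{center}
{\Large A sum rule and Weyl laws for the solution\\[2pt]
to a noncoercive algebraic Riccati equation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent Abstract. The eigenvalues $\lambda_n$ of the solution to the Riccati
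equation $A^*P+PA+P\Gamma P=C^*C$ decide how well it can be approximated in
finite rank. We study them for $C$ Hilbert--Schmidt, with no coercivity or
stability of $A$. For $A$ skew-adjoint and $\Gamma=I$ we prove an exact sum
rule, which gives
\[
\E(s)\le \sum_n\frac{\lambda_n^2}{\lambda_n+s}\le \E(s/2)\quad\mbox{for all }s>0,
\]
where $\E$ is an explicit entropy integral of $C(z+A)^{-1}$. This determines the
best Hilbert--Schmidt error at every rank, up to absolute factors in the error
and in the rank, and characterizes membership of $P$ in each Schatten class with
$0<p<2$. In the same setting, observed absolutely continuous spectrum of total
length $\ell$ forces $\liminf n\lambda_n\ge \ell/2\pi$. For $C$ of finite rank
we obtain Weyl asymptotics when the spectral measure has a nondegenerate density
on its compact support, or has power tails. For general $m$-accretive $A$ we
find the optimal decay exponent for finitely many sensors in $D(A^{*k})$. The
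estimates pass, up to constants, to the minimal solution with the
sign-indefinite $\Gamma$ of $H^\infty$-control, whenever a stabilizing feedback
with gain below the prescribed level exists. A Schr\"odinger equation with a
Hardy potential is treated as an example.

\section{Introduction}

The feedback law in a linear-quadratic or $H^\infty$-control problem for a
partial differential equation is built from the solution $P$ of an operator
Riccati equation. In a computation $P$ has to be replaced by an operator of
finite rank, and the smallest possible error is given by its eigenvalues. In
this paper we describe their distribution for systems which conserve energy.

Let $H,U,W,Z$ be Hilbert spaces, let $A$ be a linear $m$-accretive operator on
$H$, and let $B_1\in L(W,H)$, $B_2\in L(U,H)$, $C\in L(H,Z)$. The system
\begin{equation}
y'(t)+Ay(t)=B_1w(t)+B_2u(t),\qquad z(t)=(Cy(t),u(t)),\quad t>0,
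\label{sys}
\end{equation}
has the state $y$, the perturbation $w$, the control $u$ and the output $z$.
Keeping the $L^2$-gain from $w$ to $z$ below a level $\gamma$ leads to
\begin{equation}
A^*P+PA+P\Gamma P=C^*C,\qquad \Gamma=B_2B_2^*-\gamma^{-2}B_1B_1^*,
\label{ric}
\end{equation}
see \cite{Keulen}. We shall see that, when this control problem is solvable, the
size of the eigenvalues is governed by the model equation
\begin{equation}
A^*P+PA+P^2=C^*C.
\label{model}
\end{equation}

The study of Riccati equations among Hilbert--Schmidt operators goes back to
Temam \cite{Temam}; see also \cite[Chapter II]{Barbu} and \cite{CMS}. Marinoschi
\cite{M1} took up this approach for (\ref{ric}), including the noncoercive case
$A\ge0$. There it is proposed to compute the eigenvalues of $P$ as the positive
roots of
\begin{equation}
(\Gamma \varphi_j,\varphi_j)\gamma_j^2+2(A\varphi_j,\varphi_j)\gamma_j
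=\|C\varphi_j\|^2,
\label{diag}
\end{equation}
for a fixed orthonormal basis $\{\varphi_j\}$. In the sequel \cite{M2} the error
of a truncated feedback is measured by the tail of the series of squared
eigenvalues. However, (\ref{diag}) accounts only for the diagonal entries of the
equation, and $P$ is seldom diagonal. If $A$ is skew-adjoint and a solution of
(\ref{model}) is diagonal in an eigenbasis of $A$, then $P^2=C^*C$, which is
impossible for a single sensor that sees two modes. So the question raised by
these papers remains: what are the eigenvalues of $P$ in the noncoercive case?
We use no result of \cite{M1,M2}. Also, we do not ask $\Gamma$ to be
Hilbert--Schmidt, since in infinite dimension this excludes its coercivity.

For parabolic problems with finitely many sensors, the eigenvalues of Lyapunov
and Riccati solutions are known to decay faster than every power, typically like
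$e^{-c\sqrt n}$; see \cite{Penzl,GK,Opmeer,Stillfjord}. These are upper bounds,
and they rest on estimates for a Gramian of an analytic semigroup. For a
conservative system there is no smoothing, and the infinite-time Gramian is
never compact unless $C=0$. Thus $P$ is compact only because of the quadratic
term. We know of no earlier two-sided estimate or asymptotic formula for its
eigenvalues in this situation.

Let $C$ be Hilbert--Schmidt, let $\lambda_1\ge\lambda_2\ge\dots$ be the
eigenvalues of the nonnegative solution to (\ref{model}), and set, for
$\sigma>0$,
\begin{equation}
\begin{gathered}
M_\sigma(\xi)=C(\sigma+i\xi+A)^{-1}(\sigma-i\xi+A^*)^{-1}C^*,\\
\E(\sigma)=\frac1{2\pi}\int_\R\log\det\big(I+M_\sigma(\xi)\big)\,d\xi .
\end{gathered}
\label{ent}
\end{equation}
The function $\E$ involves only the uncontrolled system. Our main result,
Theorem \ref{Tsum}, is an identity for skew-adjoint $A$ which implies
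\begin{equation}
\E(s)\le\sum_n\frac{\lambda_n^2}{\lambda_n+s}\le\E(s/2),\qquad s>0.
\label{sand}
\end{equation}
No multiplicative constant is lost in (\ref{sand}). One can therefore subtract
these inequalities at two values of $s$, and obtain a smoothed count of the
eigenvalues at every scale, whatever the spectral type of $A$. We also show that
observed absolutely continuous spectrum prevents any decay faster than $1/n$,
however smooth the sensors are and whatever the bounded actuators are.

Several ingredients are classical. The expression of the \emph{trace} of a
stabilizing Riccati solution by an entropy integral is the formula of Yovits and
Jackson \cite{YJ}; it follows from Kalman's return difference identity
\cite{Kalman} and Bode's integral. The new step is to apply that mechanism to
the resolvent $(s+P)^{-1}$, for the time-reversed flow, and to combine it with a
virial identity. The resulting determinant of two variables is related to the
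one used by Wilson \cite{Wilson} for Calogero--Moser matrices. The counting in
Section 4 uses the time-frequency arguments of Szeg\H{o} and Landau
\cite{GS,Landau}. The integrated multiplicity of the absolutely continuous
spectrum is known as a trace class obstruction in perturbation theory, see
Voiculescu \cite{Voiculescu}.

The paper is organized as follows. After the preliminaries, Section 2 gives
upper bounds valid for every $m$-accretive $A$. The sum rule and its
consequences are proved in Theorem \ref{Tsum} and Corollary \ref{Ccount}.
Theorems \ref{Tlow} and \ref{Tweyl} contain the lower bound and the Weyl laws.
Theorem \ref{Thinf} transfers the estimates to (\ref{ric}). Three examples end
the paper.

\subsection{Preliminaries}

All Hilbert spaces are separable and complex; real ones are complexified. We
write $S(t)=e^{-tA}$. The Schatten classes are denoted by $S_p$, with norms
$\|\cdot\|_p$. The letter $c$ stands for various positive constants, and
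$a\asymp b$ means that $a/b$ stays between two of them. For a bounded $P\ge0$ we
put
\[
\lambda_n(P)=\sup_{\dim V=n}\ \inf_{y\in V,\ \|y\|=1}(Py,y),
\]
with $\lambda_n(P)=0$ if $n>\dim H$. These numbers increase with $P$, and they
are the eigenvalues if $P$ is compact. Besides multiplicativity, we use the
following properties of the Fredholm determinant (see \cite{Simon}):

(a) $|\det(I+X)|\le e^{\|X\|_1}$, and $\det(I+X)=1+\tr X+O(\|X\|_1^2)$ as
$\|X\|_1\to0$;

(b) $\det(I+XY)=\det(I+YX)$ for $X,Y\in S_2$;

(c) $0\le\log\det(I+X+Y)-\log\det(I+X)\le\tr Y$ for $X,Y\ge0$ in $S_1$.

\noindent By Plancherel's theorem, for $X\in S_2$,
\begin{equation}
\int_\R\|(\sigma-i\xi+A^*)^{-1}X\|_2^2\,d\xi
=2\pi\int_0^\infty e^{-2\sigma t}\|S(t)^*X\|_2^2\,dt\le\frac\pi\sigma\|X\|_2^2 .
\label{planch}
\end{equation}
In particular $\E(\sigma)\le\|C\|_2^2/2\sigma$.

\begin{definition}
A bounded self-adjoint $P$ is a solution to (\ref{ric}) if
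\[
2\re(Ay,Py)+(\Gamma Py,Py)=\|Cy\|^2\quad\mbox{for all }y\in D(A).
\]
It is a supersolution if this holds with $\ge$ in place of $=$.
\end{definition}

\begin{lemma}
\label{Lmodel}Let $A$ be $m$-accretive and $C$ bounded. Then (\ref{model}) has a
unique solution $P\ge0$. It is given by
\begin{equation}
(Py_0,y_0)=\min\Big\{\int_0^\infty(\|Cy\|^2+\|u\|^2)\,dt;\ y'+Ay=u,\ y(0)=y_0\Big\},
\label{value}
\end{equation}
and $P\le X$ for every supersolution $X\ge0$. Moreover, for $T>0$,
\begin{equation}
(Py_0,y_0)\le\frac1T\|y_0\|^2+\int_0^T\|CS(t)y_0\|^2dt .
\label{cut}
\end{equation}
\end{lemma}

\pf The trajectory $(1-t/T)_+S(t)y_0$ has a cost bounded by the right-hand side
of (\ref{cut}). When the minimal cost is finite for every $y_0$, it is the
quadratic form of a nonnegative solution to the Riccati equation
\cite[Section 6.2]{CZ}. This gives $P$, (\ref{value}) and (\ref{cut}). If
$X\ge0$ is a supersolution, $y_0\in D(A)$ and $u=-Xy$, then
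$\frac d{dt}(Xy,y)\le-\|Cy\|^2-\|u\|^2$, so $P\le X$.

Now let $X\ge0$ be a solution. Along any trajectory,
\[
\frac d{dt}(Xy,y)=\|u+Xy\|^2-\|Cy\|^2-\|u\|^2,
\]
so $(Xy_0,y_0)$ is at most the cost on $(0,T)$ of any trajectory from $y_0$ that
vanishes at $T$. Let $y=e^{-t(A+P)}y_0$ and $u=-Py$, so that
$\|y(t)\|\le\|y_0\|$. Use the trajectory $(1-t/T)y$, whose control is
$(1-t/T)u-y/T$. We get
$(Xy_0,y_0)^{1/2}\le(Py_0,y_0)^{1/2}+T^{-1/2}\|y_0\|$ for all $T$, hence $X=P$.
\eop

From now on $P$ denotes this solution, $\lambda_n=\lambda_n(P)$, and $N(s)$ is
the number of $\lambda_n$ larger than $s$. Integrating (\ref{model}) along the
semigroup gives
\begin{equation}
S(t)^*PS(t)=P+\int_0^tS(\tau)^*(P^2-C^*C)S(\tau)\,d\tau
\label{mild}
\end{equation}
in the strong sense, for $t\ge0$, and for all real $t$ if $A$ is skew-adjoint.
The next lemma is a form of Bode's integral.

\begin{lemma}
\label{Lbode}Let $A_0$ be $m$-accretive, $K\in S_1$, $\sigma>0$, and let
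$-(A_0+K)$ generate a bounded semigroup. Put
$\Delta(z)=\det(I+K(z+A_0)^{-1})$. If $|\Delta|\ge1$ on the line
$\re z=\sigma$, then
\[
\frac1{2\pi}\int_\R\log|\Delta(\sigma+i\xi)|^2\,d\xi=\re\tr K .
\]
\end{lemma}

\pf We have $1/\Delta(z)=\det(I-K(z+A_0+K)^{-1})$. By (a), both $\Delta$ and
$1/\Delta$ are bounded for $\re z\ge\sigma$. So $\log|\Delta|$ is bounded and
harmonic there, and the Poisson formula gives, for $x>0$,
\[
x\log|\Delta(\sigma+x)|=\frac1\pi\int_\R\frac{x^2}{x^2+\xi^2}
\log|\Delta(\sigma+i\xi)|\,d\xi .
\]
As $x\to\infty$ we have $xK(\sigma+x+A_0)^{-1}\to K$ in $S_1$, so the left-hand
side tends to $\re\tr K$ by (a). On the right-hand side we use monotone
convergence. \eop

\section{The accretive case}

In this section $A$ is an arbitrary $m$-accretive operator.

\begin{theorem}
\label{Tacc}Let $C\in S_2$. Then $P\in S_2$, $\|P\|_2\le\|C\|_2$, and
\begin{equation}
\lambda_1+\dots+\lambda_n\le n\sigma+\E(\sigma)\quad\mbox{for all }n\ge1,\ \sigma>0.
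\label{kyfan}
\end{equation}
\end{theorem}

\pf Let $Q\ge0$ solve (\ref{model}) with $A+\sigma$ in place of $A$. Taking
$u=0$ in (\ref{value}) shows that $\tr Q\le\|C\|_2^2/2\sigma$. Let
$\re z=\sigma$, $v\in H$ and $x=(z+A)^{-1}v$. The equation for $Q$ gives
\[
\|v+Qx\|^2=\|v\|^2+2\re((z+A)x,Qx)+\|Qx\|^2=\|v\|^2+\|Cx\|^2 .
\]
By (b), $|\det(I+Q(z+A)^{-1})|^2=\det(I+M_\sigma(\xi))$ for $z=\sigma+i\xi$.
Since $A+Q$ is $m$-accretive, Lemma \ref{Lbode} yields the classical formula
$\tr Q=\E(\sigma)$. Next, $X=Q+\sigma I$ satisfies
\[
2\re(Ay,Xy)+\|Xy\|^2=\|Cy\|^2+2\sigma\re(Ay,y)+\sigma^2\|y\|^2\ge\|Cy\|^2 .
\]
Hence $P\le Q+\sigma I$, which gives (\ref{kyfan}). As $\sigma$ is arbitrary,
$\lambda_n\to0$ and $P$ is compact.

Let $e_j$ be orthonormal eigenvectors of $P$ for its positive eigenvalues
$\lambda_j$, and put
\begin{equation}
\phi_n(t)=\sum_{j\le n}(PS(t)e_j,S(t)e_j).
\label{phin}
\end{equation}
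Since $S(t)$ is a contraction, Ky Fan's maximum principle gives
$\phi_n(t)\le\phi_n(0)$. By (\ref{mild}),
\begin{equation}
\phi_n'(0)=\sum_{j\le n}\big(\lambda_j^2-\|Ce_j\|^2\big).
\label{phider}
\end{equation}
This number is therefore nonpositive, and $\|P\|_2\le\|C\|_2$. \eop

\begin{corollary}
\label{Cdecay}Let $C$ have rank at most $r$, and let the range of $C^*$ lie in
$D(A^{*k})$ for an integer $k\ge1$. Then
\[
\lambda_n\le c\,n^{-\frac{2k+1}{2k+2}},\qquad n\ge1,
\]
where $c$ depends only on $r$, $k$ and $\max_{0\le j\le k}\|A^{*j}C^*\|_2$.
\end{corollary}

\pf Let $0<\sigma\le1$ and $\zeta=\sigma-i\xi$. We have
\[
(\zeta+A^*)^{-1}C^*=\sum_{j=0}^{k-1}\frac{(-A^*)^jC^*}{\zeta^{j+1}}
+\frac1{\zeta^{k}}(\zeta+A^*)^{-1}(-A^*)^kC^* .
\]
By (\ref{planch}), the mean value of $\tr M_\sigma$ on
$\{2^j\le|\xi|<2^{j+1}\}$, $j\ge0$, is at most $c4^{-j}+c(R/2^j)^{2k+1}$, where
$R=\sigma^{-1/(2k+1)}\ge1$. For $|\xi|\le1$ we use $\tr M_\sigma\le c/\sigma^2$.
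Since $\log\det(I+M_\sigma)\le r\log(1+\tr M_\sigma)$, Jensen's inequality gives
\[
\E(\sigma)\le c\log(1+c/\sigma^2)
+c\sum_{j\ge0}2^j\log\big(1+c4^{-j}+c(R/2^j)^{2k+1}\big)\le cR .
\]
Then $\lambda_n\le\sigma+cR/n$ by (\ref{kyfan}), and we choose
$\sigma=n^{-(2k+1)/(2k+2)}$. \eop

The exponent does not depend on the density of the spectrum of $A$, and so not
on the space dimension of an underlying PDE. We shall see after Theorem
\ref{Tweyl} that it cannot be improved.

\section{The conservative case}

In this section and the next, $A$ is skew-adjoint and $C\in S_2$. We write
$A=-i\Lambda$, denote by $E$ the spectral measure of the self-adjoint operator
$\Lambda$, and set $\mu(\cdot)=CE(\cdot)C^*$. This is a finite measure with
values in the nonnegative trace class operators on $Z$, and
\begin{equation}
M_\sigma(\xi)=\int_\R\frac{d\mu(\eta)}{\sigma^2+(\xi-\eta)^2}.
\label{poisson}
\end{equation}
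Let $\rho(\xi)d\xi/2\pi$ be the absolutely continuous part of $\mu$. By Fatou's
theorem for such measures (see \cite{Yafaev}),
$2\sigma M_\sigma(\xi)\to\rho(\xi)$ in $S_1$ as $\sigma\to0$, for a.e.\ $\xi$.
We put
\[
\Phi(s)=\sum_n\frac{\lambda_n^2}{\lambda_n+s},\qquad
h_{s,\sigma}(\lambda)=\frac{\lambda^2}{(\lambda+s)^2}+\frac{2\sigma}{\lambda+s},
\qquad R_\sigma(\xi)=(\sigma+i\xi+A)^{-1}.
\]

\begin{theorem}
\label{Tsum}Let $A$ be skew-adjoint and $C\in S_2$. For all $s>0$ and
$\sigma>0$,
\begin{equation}
\Phi(s)=\frac1{2\pi}\int_\R\log\det\big(I+CR_\sigma(\xi)^*\,h_{s,\sigma}(P)\,
R_\sigma(\xi)C^*\big)\,d\xi .
\label{rule}
\end{equation}
Consequently, for all $s>0$,
\begin{equation}
\E(s)\le\Phi(s)\le\E(s/2)
\label{two}
\end{equation}
and
\begin{equation}
\Phi(s)\ge\frac1{2\pi}\int_\R\log\det\big(I+s^{-1}\rho(\xi)\big)\,d\xi .
\label{ac}
\end{equation}
\end{theorem}

\pf Put $Y=(s+P)^{-1}$ and $K=YC^*C$. In the first three steps we compute the
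trace of $K$ and check the hypotheses of Lemma \ref{Lbode} for $K$ and $A_0=-A$.
The inequalities are derived in the last step.

\step1 Since $S(t)$ is now a unitary group, the function $\phi_n$ in
(\ref{phin}) is defined on $\R$ and has a maximum at $t=0$. Thus (\ref{phider})
vanishes for every $n$, and we obtain the virial identity
\begin{equation}
\|Ce_j\|=\lambda_j .
\label{virial}
\end{equation}
If $Py_0=0$, then by (\ref{value}) the optimal control is zero and
$CS(t)y_0=0$ for $t\ge0$, so $Cy_0=0$. Computing the trace in an eigenbasis of
$P$, we find
\[
\tr K=\sum_j\frac{\|Ce_j\|^2}{\lambda_j+s}=\Phi(s).
\]

\step2 For $y\in D(A)$, equation (\ref{model}) and $\re(Ay,y)=0$ give
\[
2\re\big((-A+K)y,(s+P)y\big)=\|Py\|^2-\|Cy\|^2+2\|Cy\|^2\ge0 .
\]
So the semigroup generated by $A-K$ is contractive for the equivalent scalar
product $((s+P)\cdot,\cdot)$, and hence it is bounded.

We also need $YD(A)\subset D(A)$. Let $P(t)=S(t)^*PS(t)$ and
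$Y(t)=S(t)^*YS(t)$. By (\ref{mild}), $P(t)$ is norm continuous and strongly
differentiable. The identity $Y(t)-Y=-Y(t)(P(t)-P)Y$ shows that $Y(t)$ has the
same properties at $t=0$. For $x\in D(A)$ the function
$S(t)^*Yx=Y(t)S(t)^*x$ is then differentiable at $0$, which means that
$Yx\in D(A)$.

\step3 Let $z=\sigma-i\xi$, so that $(z-A)^{-1}=R_\sigma(\xi)^*$. By (b),
\[
\Delta(z)=\det\big(I+K(z-A)^{-1}\big)=\det L,\qquad L=I+CR_\sigma(\xi)^*YC^* .
\]
For $v\in Z$ set $x=R_\sigma(\xi)C^*v$ and $q=Yx$. Both belong to $D(A)$, and
$L^*v=v+Cq$. Using $C^*v=(\sigma+i\xi+A)x$, then $x=(s+P)q$, and finally
(\ref{model}), we get
\begin{align*}
2\re(C^*v,q)&=2\sigma(Yx,x)-2\re((s+P)q,Aq)\\
&=2\sigma(Yx,x)+\|Pq\|^2-\|Cq\|^2 .
\end{align*}
Therefore
\[
\|L^*v\|^2=\|v\|^2+2\re(C^*v,q)+\|Cq\|^2=\|v\|^2+(h_{s,\sigma}(P)x,x).
\]
So $LL^*$ is the operator under the determinant in (\ref{rule}), and
$|\Delta(z)|^2=\det LL^*\ge1$. Lemma \ref{Lbode} gives (\ref{rule}).

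\step4 With $\theta=\sigma/s$ and $a=s/(\lambda+s)\in(0,1]$ we have
\[
h_{s,\sigma}(\lambda)=(1-a)^2+2\theta a=(1-a-\theta)^2+2\theta-\theta^2 .
\]
For $\theta=1/2$ this equals $1-a+a^2\le1$, and for $\theta=1$ it equals
$1+a^2\ge1$. Since $R_\sigma(\xi)$ is normal,
$CR_\sigma(\xi)^*R_\sigma(\xi)C^*=M_\sigma(\xi)$, and (\ref{two}) follows from
(\ref{rule}) and (c). In the same way, $h_{s,\sigma}\ge2\theta-\theta^2$ gives,
for $\sigma<s$,
\[
\Phi(s)\ge\frac1{2\pi}\int_\R\log\det\Big(I+\Big(1-\frac\sigma{2s}\Big)
\frac{2\sigma M_\sigma(\xi)}s\Big)\,d\xi .
\]
Letting $\sigma\to0$ and using Fatou's lemma, we obtain (\ref{ac}). \eop

The arguments $s$ and $s/2$ in (\ref{two}) are optimal. Indeed, in dimension
one, with $A=0$ and $C=1$, we have $\Phi(s)=1/(1+s)$ and
$\E(\sigma)=\sqrt{1+\sigma^2}-\sigma$. Then $\E(\kappa s)\le\Phi(s)$ for small
$s$ requires $\kappa\ge1$, and $\Phi(s)\le\E(\kappa s)$ for large $s$ requires
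$\kappa\le1/2$.

The proof of (\ref{virial}) uses only the compactness of $P$. So, for $A$
skew-adjoint and $C$ bounded, $P\in S_2$ implies $\|C\|_2=\|P\|_2<\infty$. The
theorem thus covers every case in which $P$ is Hilbert--Schmidt.

We now define, in terms of $A$ and $C$ only,
\[
\D(s)=\frac{\E(s/2)-\E(2s)}s,\qquad
\varepsilon^*(x)=\sup_{s>0}s^2\big(\D(s)-x\big).
\]
Recall that $\varepsilon_n=\sum_{j>n}\lambda_j^2$ is the least value of
$\|P-X\|_2^2$ over operators $X$ of rank at most $n$.

\begin{corollary}
\label{Ccount}Let $A$ be skew-adjoint and $C\in S_2$. For all $s>0$ and $n\ge1$,
\begin{equation}
\frac27\,\D(s)\le\sum_j\Big(\frac{\lambda_j}{\lambda_j+s}\Big)^2\le2\,\D(s),
\label{count}
\end{equation}
\begin{equation}
\frac27\,\varepsilon^*(7n/2)\le\varepsilon_n\le8\,\varepsilon^*(n/8).
\label{tail}
\end{equation}
Moreover, for $0<p<2$:

(i) $P\in S_p$ if and only if $\int_0^\infty s^{p-1}\D(s)\,ds<\infty$;

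(ii) $\lambda_n=O(n^{-1/p})$ if and only if $\D(s)=O(s^{-p})$ as $s\to0$;

(iii) $\lambda_n\asymp n^{-1/p}$ if and only if $\D(s)\asymp s^{-p}$ as $s\to0$.
\end{corollary}

\pf Denote the sum in (\ref{count}) by $\mathcal N(s)$. By (\ref{two}),
\[
\Phi(s)-\Phi(2s)\le s\D(s)\le\Phi(s/2)-\Phi(4s).
\]
Also,
\[
\Phi(s)-\Phi(2s)=\sum_j\frac{s\lambda_j^2}{(\lambda_j+s)(\lambda_j+2s)}
\ge\frac s2\mathcal N(s),
\]
\[
\Phi(s/2)-\Phi(4s)=\sum_j\frac{(7s/2)\lambda_j^2}{(\lambda_j+s/2)(\lambda_j+4s)}
\le\frac{7s}2\mathcal N(s).
\]
This proves (\ref{count}). Next,
$\sum_j\min(\lambda_j,s)^2\le ns^2+\varepsilon_n$, with equality if
$\lambda_{n+1}\le s\le\lambda_n$. Hence
\[
\varepsilon_n=\sup_{s>0}s^2\Big(\sum_j\min(1,\lambda_j/s)^2-n\Big).
\]
The last sum lies between $\mathcal N(s)$ and $4\mathcal N(s)$, and (\ref{tail})
follows.

Assertion (i) follows from
$\int_0^\infty s^{p-1}\mathcal N(s)ds=c_p\sum_j\lambda_j^p$, where
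$c_p=\int_0^\infty x^{p-1}(1+x)^{-2}dx<\infty$. Assertion (ii) follows from
\[
\frac14N(s)\le\mathcal N(s)=\int_0^\infty N(sx)\frac{2x}{(1+x)^3}\,dx .
\]
These relations also give the ``only if'' part of (iii). Conversely, if
$\mathcal N(s)\asymp s^{-p}$, they give $N(s)\le cs^{-p}$ and then
$\mathcal N(s)\le N(\delta s)+c\delta^{2-p}s^{-p}$. For a small fixed $\delta$
we conclude that $N(\delta s)\ge cs^{-p}$ for small $s$. \eop

\section{The Weyl laws}

We keep the notation of Section 3 and define
\[
\ell=\int_\R\rank\rho(\xi)\,d\xi\in[0,\infty].
\]
This is the length, counted with multiplicity, of the part of the absolutely
continuous spectrum of $\Lambda$ which is observed by $C$. The first result
needs no sign condition on $\Gamma$ and no stabilizability.

\begin{theorem}
\label{Tlow}Let $A$ be skew-adjoint, $C\in S_2$, and let $\Gamma$ be bounded and
self-adjoint, with $\Gamma\le gI$, $g>0$. Then every solution $X\ge0$ to
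(\ref{ric}) satisfies
\[
\liminf_{n\to\infty}n\lambda_n(X)\ge\frac\ell{2\pi g}.
\]
\end{theorem}

\pf The operator $gX$ is a supersolution of (\ref{model}) with $C$ replaced by
$\sqrt g\,\Pi C$, for every orthogonal projection $\Pi$ in $Z$. When projections
of finite rank increase to $I$, $\rank\Pi\rho\Pi$ increases to $\rank\rho$. By
Lemma \ref{Lmodel} it suffices, therefore, to prove that
\begin{equation}
\liminf_{s\to0}sN(s)\ge\ell/2\pi
\label{goal}
\end{equation}
for the model equation, with $Z=\mathbb C^r$ and $\ell>0$.

\step1 We reduce the count to a linear problem. For $f\in L^2(0,T;Z)$ put
\[
p(t)=\int_t^TS(\tau-t)^*C^*f(\tau)\,d\tau,\qquad
\widehat f_t(\xi)=\int_t^Te^{-i\tau\xi}f(\tau)\,d\tau .
\]
By the spectral theorem $\|p(t)\|=\|\widehat f_t\|_\mu$, where
$\|\phi\|_\mu^2=\int(d\mu\,\phi,\phi)$. If $y'+Ay=u$ and $y(0)=y_0$, then
\[
(y_0,p(0))=\int_0^T\big((Cy,f)-(u,p)\big)\,dt .
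\]
Taking $y_0=p(0)$ and the optimal $u$, we get
\[
\|p(0)\|^4\le(Pp(0),p(0))\big(\|f\|_{L^2}^2+\|p\|_{L^2}^2\big).
\]
Suppose that all nonzero $f$ in a subspace $\mathcal F$ satisfy
\begin{equation}
\|p(0)\|^2>s\big(\|f\|_{L^2}^2+\|p\|_{L^2}^2\big).
\label{test}
\end{equation}
Then $f\mapsto p(0)$ is injective on $\mathcal F$, and
$(Pp(0),p(0))>s\|p(0)\|^2$ for these $f$. Thus $N(s)\ge\dim\mathcal F$.

\step2 We choose the test functions. Fix $0<\ell'<\ell$. Let $m(\xi)$ be the
number of eigenvalues of $\rho(\xi)$ in $[\delta,\infty)$, where $\delta>0$ is so
small that $\int m>\ell'$. The function $m$ is integrable. Let
$0<\epsilon<1$. By the differentiation theorem, applied to $\mu$ and to $m$, and
by Vitali's covering theorem, there are finitely many disjoint closed intervals
$I_j$, with centres $\xi_j$, such that
\[
\ell_0:=\sum_jm_j|I_j|>\ell',\qquad|\nu|(I_j)\le\epsilon|I_j| .
\]
Here $m_j=m(\xi_j)$ and $\rho_j=\rho(\xi_j)$. The measure $\nu$ equals
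$\mu-\rho_jd\xi/2\pi$ on $I_j$ and vanishes outside these intervals, and $|\nu|$
is its variation in operator norm.

Let $Z_j$ be the spectral subspace of $\rho_j$ for $[\delta,\infty)$, and let
$I_j'$ be concentric with $I_j$, of length $(1-\epsilon)|I_j|$. Let
$\mathcal F_j$ be spanned by the orthonormal functions
\begin{equation}
T^{-1/2}e^{i\eta t}v,\qquad\eta\in I_j'\cap\tfrac{2\pi}T\mathbb Z,
\label{basis}
\end{equation}
where $v$ runs through an orthonormal basis of $Z_j$. These spaces are mutually
orthogonal, and their sum $\mathcal G$ has dimension
$(1-\epsilon)\ell_0T/2\pi+O(1)$. Here and below, $O(1)$ is bounded independently
of $T\ge1$ and $t\in[0,T]$. For $f=\sum_jf_j\in\mathcal G$ put
\[
q_t(f)=\sum_j\int_t^T(\rho_jf_j,f_j)\,d\tau .
\]
Then $q_t\le q_0$ and $q_0(f)\ge\delta\|f\|_{L^2}^2$.

\step3 We compare $\|p(t)\|^2$ with $q_t(f)$. Let
$\psi_t=\sum_j1_{I_j}\widehat{f}_{j,t}$, and define on $\mathcal G$ the
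nonnegative quadratic form
\[
b_t(f)=\|\widehat f_t-\psi_t\|_\mu^2+\int|\psi_t|^2d|\nu|
+\sum_j\frac1{2\pi}\int_{\R\setminus I_j}(\rho_j\widehat f_{j,t},\widehat f_{j,t})\,d\xi .
\]
By Plancherel's theorem, $|\,\|\psi_t\|_\mu^2-q_t(f)|$ is bounded by the sum of
the last two terms. Hence
\begin{equation}
\big|\,\|p(t)\|-q_t(f)^{1/2}\big|\le2b_t(f)^{1/2}.
\label{approx}
\end{equation}
We estimate the trace of $b_t$ in the basis (\ref{basis}). For a basis function,
$|\widehat f_t(\xi)|^2\le4T^{-1}(\xi-\eta)^{-2}$, and $\eta$ stays at a fixed
positive distance from $\R\setminus I_j$. So the first and third terms are
$O(1/T)$ for each basis function, and contribute $O(1)$ in total. By Bessel's
inequality, the sum of $|\widehat f_t(\xi)|^2$ over the basis of $\mathcal F_j$
is at most $m_jT$. So the second term contributes at most $\epsilon\ell_0T$.

It follows that $b=b_0+T^{-1}\int_0^Tb_t\,dt$ has trace at most
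$2\epsilon\ell_0T+O(1)$. Therefore $b(f)\le\sqrt\epsilon\,\|f\|_{L^2}^2$ on a
subspace $\mathcal F\subset\mathcal G$ with
\[
\dim\mathcal F\ge\Big(\frac{1-\epsilon}{2\pi}-2\sqrt\epsilon\Big)\ell_0T-O(1).
\]
Put $\kappa=2\epsilon^{1/4}\delta^{-1/2}$. Take $\epsilon$ so small that
$\kappa<1$ and the last bracket is positive. For $f\in\mathcal F$, (\ref{approx})
gives
\[
\|p(0)\|^2\ge(1-\kappa)^2q_0(f),\qquad
\|f\|_{L^2}^2+\|p\|_{L^2}^2\le\big(\delta^{-1}+(1+\kappa)^2T\big)q_0(f).
\]
For small $s$, define $T$ by $s(2\delta^{-1}+(1+\kappa)^2T)=(1-\kappa)^2$. Then
(\ref{test}) holds, and
\[
\liminf_{s\to0}sN(s)\ge\Big(\frac{1-\kappa}{1+\kappa}\Big)^2
\Big(\frac{1-\epsilon}{2\pi}-2\sqrt\epsilon\Big)\ell' .
\]
We let $\epsilon\to0$ and then $\ell'\to\ell$, and obtain (\ref{goal}). \eop

\begin{theorem}
\label{Tweyl}Let $A$ be skew-adjoint, let $Z=\mathbb C^r$, and let $P\ge0$ solve
(\ref{model}).

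(i) If $\mu$ is supported in a compact set $\Sigma$, then
$\limsup n\lambda_n\le r|\Sigma|/2\pi$. If also $\det\rho>0$ a.e.\ on $\Sigma$,
then
\begin{equation}
\lim_{n\to\infty}n\lambda_n=\frac{r|\Sigma|}{2\pi}.
\label{weyl1}
\end{equation}

(ii) Let $\mu$ be absolutely continuous outside a bounded set, and let
$|\xi|^\beta\rho(\xi)\to a_\pm$ as $\xi\to\pm\infty$, where $\beta>1$ and
$\kappa:=\tr a_+^{1/\beta}+\tr a_-^{1/\beta}>0$. Then
\begin{equation}
\lambda_n\sim\Big(\frac{\beta\kappa}{2\pi(\beta+1)\,n}\Big)^{\beta/(\beta+1)}
\quad\mbox{as }n\to\infty .
\label{weyl2}
\end{equation}
\end{theorem}

\pf (i) We have $C=CE(\Sigma)$. Fix $\epsilon>0$ and
$\chi\in C_0^\infty(-\epsilon,1+\epsilon)$ with $\chi=1$ on $[0,1]$. For $T\ge1$
let $T'=(1+2\epsilon)T$, $\eta_k=2\pi k/T'$, and
\[
v_k=\int_\R\chi(t/T)e^{-i\eta_kt}CS(t)y_0\,dt
=T\,C\,\widehat\chi\big(T(\eta_k-\Lambda)\big)E(\Sigma)y_0 ,
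\]
where $\widehat\chi$ is the Fourier transform of $\chi$. Parseval's identity
gives
\[
\int_0^T\|CS(t)y_0\|^2dt\le\frac1{T'}\sum_{k\in\mathbb Z}\|v_k\|^2 .
\]
The closed $\epsilon$-neighbourhood $\Sigma_\epsilon$ of $\Sigma$ is a finite
union of intervals. The conditions $v_k=0$ for $\eta_k\in\Sigma_\epsilon$ define
a subspace of $H$ of codimension at most $r|\Sigma_\epsilon|T'/2\pi+O(1)$. For
the other $k$ we have $\|v_k\|\le cT^{-1}\dist(\eta_k,\Sigma)^{-2}\|y_0\|$, so
on this subspace the right-hand side is at most $cT^{-2}\|y_0\|^2$. By
(\ref{cut}),
\[
N(T^{-1}+cT^{-2})\le r|\Sigma_\epsilon|(1+2\epsilon)T/2\pi+O(1).
\]
Letting $T\to\infty$ and then $\epsilon\to0$ gives
$\limsup sN(s)\le r|\Sigma|/2\pi$, which is the upper bound. If $\det\rho>0$
a.e.\ on $\Sigma$, then $\ell=r|\Sigma|$, and Theorem \ref{Tlow} gives
(\ref{weyl1}).

(ii) Put $b=1/\beta$. For a matrix $a\ge0$,
\[
\int_0^\infty\log\det(I+a\eta^{-\beta})\,d\eta=\frac\pi{\sin\pi b}\tr a^b .
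\]
The substitution $\xi=s^{-b}\eta$ in (\ref{ac}) and Fatou's lemma give
\[
\liminf_{s\to0}s^b\Phi(s)\ge k_0:=\frac\kappa{2\sin\pi b}.
\]
For the opposite bound fix $\epsilon>0$. Split the integral (\ref{poisson}) into
the part where $|\eta-\xi|$ is less than a small multiple of $|\xi|$, and the
rest. We find $\xi_\epsilon>0$ such that
\[
M_{s/2}(\xi)\le s^{-1}|\xi|^{-\beta}(a_\pm+\epsilon I)+c_\epsilon\xi^{-2}I
\quad\mbox{for }\pm\xi\ge\xi_\epsilon,\ s>0 .
\]
For $|\xi|<\xi_\epsilon$ we use $M_{s/2}\le4\|C\|^2s^{-2}I$. By (\ref{two}) and
(c), as $s\to0$,
\[
\Phi(s)\le\frac{\tr(a_++\epsilon I)^b+\tr(a_-+\epsilon I)^b}{2\sin\pi b}\,s^{-b}
+O(\log(1/s)).
\]
Hence $\Phi(s)\sim k_0s^{-b}$. Let $V(x)$ be the sum of the $\lambda_j$ with
$\lambda_j\ge1/x$. Then
\[
\int_0^\infty\frac{dV(x)}{x+t}=\frac{\Phi(1/t)}t\sim k_0t^{b-1}
\quad\mbox{as }t\to\infty .
\]
For nondecreasing $V$ and $0<b<1$, Karamata's Tauberian theorem for the
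Stieltjes transform \cite[Theorem 1.7.4]{BGT} states that this relation is
equivalent to $V(x)\sim k_0\frac{\sin\pi b}{\pi b}x^b$. Thus
\[
\#\{j;\ \lambda_j\ge1/x\}=\int_{(0,x]}t\,dV(t)\sim\frac\kappa{2\pi(1+b)}\,x^{1+b},
\]
which is (\ref{weyl2}). \eop

In (\ref{weyl1}) the singular part of $\mu$ on $\Sigma$ is arbitrary, and the
limit depends neither on the strength nor on the shape of the sensors. It also
shows that the constant in Theorem \ref{Tlow} is optimal.

Both laws have a simple interpretation, which we give for $r=1$. A wave packet
of frequency $\xi$ which will reach the sensor after a time $t$ has an optimal
cost of about $(t+1/\rho(\xi))^{-1}$. The area of the set of $(t,\xi)$ where
this cost exceeds $s$, divided by $2\pi$, is
$\frac1{2\pi}\int(1/s-1/\rho)_+\,d\xi$. This is the leading term found for
$N(s)$.

Finally, let $\Lambda$ be multiplication by $\xi$ on $L^2(\R)$, which is the
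transport equation in Fourier variables, and let
$Cy=\int(1+\xi^2)^{-\beta/4}y\,d\xi$. The hypotheses of Corollary \ref{Cdecay}
hold for every $\beta>2k+1$, while $\lambda_n\asymp n^{-\beta/(\beta+1)}$ by
(\ref{weyl2}). So the exponent in that corollary is optimal.

\section{Application to the $H^\infty$-control problem}

We return to (\ref{sys}) and (\ref{ric}). The control may now be localized and
$\Gamma$ may change sign. No detectability is assumed.

\begin{theorem}
\label{Thinf}Let $A$ be $m$-accretive and $C$ bounded. Assume that there is
$F\in L(H,U)$ such that $-A+B_2F$ generates an exponentially stable semigroup,
and that for $u=Fy$, $y(0)=0$ we have $\|z\|_{L^2}\le\gamma_0\|w\|_{L^2}$ for all
$w$, with $\gamma_0<\gamma$. Then (\ref{ric}) has a minimal nonnegative solution
$P_\gamma$, and
\begin{equation}
\frac1{\max(1,\|B_2\|^2)}\,P\le P_\gamma\le
\frac{\gamma^2(1+\kappa^2)}{\gamma^2-\gamma_0^2}\,P .
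\label{comp}
\end{equation}
Here $P$ solves (\ref{model}), and $\kappa$ is the norm, between $L^2$ spaces on
$(0,\infty)$, of the map $v\mapsto(Cx,Fx)$, where $x'+(A-B_2F)x=v$, $x(0)=0$.
\end{theorem}

\pf Let $X\ge0$ solve (\ref{ric}) and let $g=\max(1,\|B_2\|^2)$. Then $gX$ is a
supersolution of (\ref{model}), so $P\le gX$. It remains to construct $P_\gamma$
and to prove the upper bound.

Let $\Pi$ be the strongly continuous mild solution of
\[
\Pi'+A^*\Pi+\Pi A+\Pi\Gamma\Pi=C^*C,\qquad\Pi(0)=0 .
\]
By the contraction principle it exists as long as its norm stays bounded. For
$T$ in its interval of existence, and for any trajectory of (\ref{sys}) starting
at $y_0$, completion of squares gives
\begin{align*}
J_T&:=\int_0^T(\|z\|^2-\gamma^2\|w\|^2)\,dt\\
&=(\Pi(T)y_0,y_0)+\int_0^T\|u+B_2^*\Pi(T-t)y\|^2dt\\
&\qquad-\gamma^2\int_0^T\|w-\gamma^{-2}B_1^*\Pi(T-t)y\|^2dt .
\end{align*}
Hence $(\Pi(T)y_0,y_0)=\inf\sup_wJ_T$, where the infimum is over the feedback
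laws $u=F_1(t)y+u_1(t)$ with $F_1$ strongly continuous and $u_1\in L^2$. Taking
$w=0$ after a shorter horizon shows that $\Pi(T)$ is nonnegative and
nondecreasing. If $X\ge0$ solves (\ref{ric}), the same computation with $X$
shows that $u=-B_2^*Xy$ gives $J_T\le(Xy_0,y_0)$. Thus $\Pi(T)\le X$.

Now let $(\bar y,v)$ be the optimal state and control in (\ref{value}), and use
the law $u=F(y-\bar y)$. The difference $x=y-\bar y$ satisfies
\[
x'+(A-B_2F)x=B_1w-v,\qquad x(0)=0,
\]
and $z=(C\bar y,0)+(Cx,Fx)$. In the norms of $L^2(0,T)$,
\[
\|z\|\le\|C\bar y\|+\kappa\|v\|+\gamma_0\|w\|
\le\big((1+\kappa^2)(Py_0,y_0)\big)^{1/2}+\gamma_0\|w\| .
\]
Since $(a+\gamma_0t)^2-\gamma^2t^2\le\gamma^2a^2/(\gamma^2-\gamma_0^2)$ for all
real $a,t$, the operator $\Pi(T)$ is bounded by the right-hand side of
(\ref{comp}). So $\Pi$ exists for all $T$ and increases strongly to some
$P_\gamma$. For $y\in D(A)$,
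\[
\frac d{dT}(\Pi y,y)=\|Cy\|^2-2\re(Ay,\Pi y)-(\Gamma\Pi y,\Pi y).
\]
The right-hand side converges as $T\to\infty$, and its limit must be zero
because $(\Pi y,y)$ is bounded. Thus $P_\gamma$ solves (\ref{ric}), and it lies
below every nonnegative solution. \eop

By (\ref{comp}), $\lambda_n(P_\gamma)$ and $\lambda_n$ agree up to constants
independent of $n$. So Corollaries \ref{Cdecay} and \ref{Ccount} hold for
$P_\gamma$ under their respective hypotheses, with constants that now depend also
on those in (\ref{comp}). In particular, the order of decay is a property of $A$
and $C$ alone. Taking $B_1=0$ covers every linear-quadratic problem with $A$
$m$-accretive and $(-A,B_2)$ exponentially stabilizable. Taking moreover
$B_2=\Gamma^{1/2}$ and $F=-B_2$ covers every bounded coercive $\Gamma$.

The proof shows that $u=-B_2^*P_\gamma y$ has gain at most $\gamma$. We do not
claim that this feedback is exponentially stabilizing; it is not when $A$ is
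skew-adjoint and $C=0$.

\section{Examples}

In all three examples $A=-i\Lambda$ and there is one sensor, $Z=\mathbb C$.

\medskip\noindent\textbf{A Hardy potential.} Let $0<\alpha<1/4$, $\gamma>1$, and
consider in $H=L^2(\R^3)$ the system
\[
y_t+i\Big(\Delta y+\frac{\alpha y}{|x|^2}\Big)=w+u,\qquad
Cy=\int_{\R^3}e^{-|x|^2}y(x)\,dx .
\]
Here $\Lambda=-\Delta-\alpha|x|^{-2}$ has the form domain $H^1(\R^3)$, and
$\Gamma=gI$ with $g=1-\gamma^{-2}$. So (\ref{ric}) has a unique nonnegative
solution $P_\gamma$, and $gP_\gamma$ solves (\ref{model}) with $\sqrt g\,C$ in
place of $C$.

On radial functions, $\Lambda$ is diagonalized by the Hankel transform of order
$\nu=(1/4-\alpha)^{1/2}$. Thus $\mu$ is absolutely continuous and supported in
$[0,\infty)$, and
\[
\rho(k^2)=4\pi^2\Big(\int_0^\infty t^{3/2}e^{-t^2}J_\nu(kt)\,dt\Big)^2 .
\]
Let $\Gamma_E$ be Euler's function and $m=\nu/2+5/4$. By
\cite[Section 13.3]{Watson}, the integral equals
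\[
\frac{\Gamma_E(m)(k/2)^\nu}{2\Gamma_E(\nu+1)}\,{}_1F_1(m;\nu+1;-k^2/4).
\]
Since ${}_1F_1(m;\nu+1;-x)\sim\Gamma_E(\nu+1)x^{-m}/\Gamma_E(\nu+1-m)$ as
$x\to\infty$, we obtain
\[
\lim_{\xi\to\infty}\xi^{5/2}\rho(\xi)=a:=32\pi^2
\Big(\frac{\Gamma_E(\nu/2+5/4)}{\Gamma_E(\nu/2-1/4)}\Big)^2>0 .
\]
Theorem \ref{Tweyl}(ii), with $\beta=5/2$ and $\kappa=(ga)^{2/5}$, gives
\[
\lambda_n(P_\gamma)\sim a^{2/7}\Big(\frac5{14\pi(1-\gamma^{-2})\,n}\Big)^{5/7}.
\]
For $\alpha=0$ the sensor belongs to every $D(\Lambda^k)$ and $\ell=\infty$.
Then $\lambda_n(P_\gamma)=O(n^{-1+\epsilon})$ for all $\epsilon>0$ by Corollary
\ref{Cdecay}, while $n\lambda_n(P_\gamma)\to\infty$ by Theorem \ref{Tlow}. So an
arbitrarily weak Hardy term lowers the decay exponent from $1$ to $5/7$.

\medskip

For the next two examples note that $M_{2s}\le M_{s/2}\le16M_{2s}$. Hence, with
absolute constants,
\begin{equation}
s\D(s)\asymp\int_\R\frac{M_{s/2}(\xi)-M_{2s}(\xi)}{1+M_{2s}(\xi)}\,d\xi .
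\label{scalar}
\end{equation}

\medskip\noindent\textbf{Separated frequencies.} Let $\Lambda$ have an
orthonormal eigenbasis $\{\varphi_j\}$, with eigenvalues satisfying
$|\omega_j-\omega_k|\ge\delta>0$ for $j\ne k$, as for a vibrating string. Put
$c_j=|C\varphi_j|$. These are the numbers given by (\ref{diag}) for $\Gamma=I$,
reading $(A\varphi_j,\varphi_j)$ as its real part. The integrand in
(\ref{scalar}) is at most
\[
\sum_j\frac{(15/4)s^2c_j^2}
{\big(s^2/4+(\xi-\omega_j)^2\big)\big(4s^2+(\xi-\omega_j)^2+c_j^2\big)},
\]
and the integral of the $j$-th term is at most $cs\,c_j^2/(c_j+s)^2$. On the
other hand, if $|\xi-\omega_j|<s\le\delta/2$, then
\[
M_{s/2}-M_{2s}\ge\frac{3c_j^2}{5s^2},\qquad
1+M_{2s}\le1+\frac{4\|C\|^2}{\delta^2}+\frac{c_j^2}{4s^2}.
\]
These intervals are disjoint, so (\ref{count}) gives
\[
\sum_n\Big(\frac{\lambda_n}{\lambda_n+s}\Big)^2\asymp
\sum_j\Big(\frac{c_j}{c_j+s}\Big)^2,\qquad0<s\le\delta/2,
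\]
with constants depending only on $\|C\|/\delta$. In this sense the numbers
proposed in \cite{M1} have the right distribution under a gap condition,
although they are in general not the eigenvalues.

\medskip\noindent\textbf{A Cantor spectrum.} Let $\mu$ have compact support
$\Sigma$, and suppose that $\mu([\xi-t,\xi+t])\asymp t^d$ for $\xi\in\Sigma$ and
$0<t\le1$, where $0<d<1$. Put $\delta=\dist(\xi,\Sigma)$. For $s,\delta\le1$, a
dyadic decomposition of (\ref{poisson}) gives
\[
1+M_{2s}\asymp(s+\delta)^{d-2},\qquad M_{s/2}-M_{2s}\asymp s^2(s+\delta)^{d-4}.
\]
The set $\{\delta\le t\}$ has measure $\asymp t^{1-d}$ for $t\le1$, and the set
$\{\delta>1\}$ contributes $O(s^2)$ to (\ref{scalar}). Therefore
$\D(s)\asymp s^{-d}$, and Corollary \ref{Ccount}(iii) yields
\[
\lambda_n\asymp n^{-1/d}.
\]
Here the eigenvalues of the Riccati solution measure the dimension of the
observed spectrum.

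\begin{thebibliography}{99}

\bibitem{Barbu} V. Barbu, \emph{Nonlinear Semigroups and Differential Equations
in Banach Spaces}, Noordhoff, Leyden, 1976.

\bibitem{BGT} N.H. Bingham, C.M. Goldie, J.L. Teugels, \emph{Regular Variation},
Cambridge University Press, 1987.

\bibitem{CMS} R. Curtain, K. Mikkola, A. Sasane, The Hilbert--Schmidt property
of feedback operators, J. Math. Anal. Appl. 329 (2007), 1145--1160.

\bibitem{CZ} R.F. Curtain, H. Zwart, \emph{An Introduction to
Infinite-Dimensional Linear Systems Theory}, Springer, New York, 1995.

\bibitem{GS} U. Grenander, G. Szeg\H{o}, \emph{Toeplitz Forms and Their
Applications}, University of California Press, 1958.

\bibitem{GK} L. Grubi\v{s}i\'{c}, D. Kressner, On the eigenvalue decay of
solutions to operator Lyapunov equations, Systems Control Lett. 73 (2014),
42--47.

\bibitem{Kalman} R.E. Kalman, When is a linear control system optimal?, J. Basic
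Eng. 86 (1964), 51--60.

\bibitem{Keulen} B. van Keulen, \emph{$H_\infty$-Control for Distributed
Parameter Systems: A State-Space Approach}, Birkh\"auser, Boston, 1993.

\bibitem{Landau} H.J. Landau, Necessary density conditions for sampling and
interpolation of certain entire functions, Acta Math. 117 (1967), 37--52.

\bibitem{M1} G. Marinoschi, An operatorial approach of the well-posedness of an
algebraic Riccati equation, arXiv:2507.20171 (2025).

\bibitem{M2} G. Marinoschi, Approximating technique for the solution to the
$H^\infty$-optimal control problem, arXiv:2611.27520 (2026).

\bibitem{Opmeer} M.R. Opmeer, Decay of singular values of the Gramians of
infinite-dimensional systems, Proc. European Control Conference, Linz, 2015.

\bibitem{Penzl} T. Penzl, Eigenvalue decay bounds for solutions of Lyapunov
equations: the symmetric case, Systems Control Lett. 40 (2000), 139--144.

\bibitem{Simon} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed.,
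Amer. Math. Soc., Providence, 2005.

\bibitem{Stillfjord} T. Stillfjord, Singular value decay of operator-valued
differential Lyapunov and Riccati equations, SIAM J. Control Optim. 56 (2018),
3598--3618.

\bibitem{Temam} R. Temam, Sur l'\'equation de Riccati associ\'ee \`a des
op\'erateurs non born\'es, en dimension infinie, J. Funct. Anal. 7 (1971),
85--115.

\bibitem{Voiculescu} D. Voiculescu, Some results on norm-ideal perturbations of
Hilbert space operators, J. Operator Theory 2 (1979), 3--37.

\bibitem{Watson} G.N. Watson, \emph{A Treatise on the Theory of Bessel
Functions}, 2nd ed., Cambridge University Press, 1944.

\bibitem{Wilson} G. Wilson, Collisions of Calogero--Moser particles and an
adelic Grassmannian, Invent. Math. 133 (1998), 1--41.

\bibitem{Yafaev} D.R. Yafaev, \emph{Mathematical Scattering Theory: General
Theory}, Amer. Math. Soc., Providence, 1992.

\bibitem{YJ} M.C. Yovits, J.L. Jackson, Linear filter optimization with game
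theory considerations, IRE National Convention Record, Part 4 (1955), 193--199.

\end{thebibliography}

\end{document}
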